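# HubCal: The Minimax Price of Separating User Preference from Item Features in Online Explainable Recommendation

Claude

*Autonomous unpublished manuscript*

*Keywords*: Explainable recommendation systems; Online learning; Factorization bandit; Effective resistance

**Abstract.** A tag-based explanation tells a user that an item has a feature and that the user cares about it. A tag report measures only the sum of these two effects, and an accurate recommender seldom collects the data that would separate them. We determine the cost of this conflict in the additive tag model of Liang et al. We assume Gaussian noise, arrivals fixed in advance, and a catalogue that is always fully available. Let the click matrix have bounded factors of dimension $d$, let $n$ be the smaller of the numbers of users and items, and let each round be tagged with probability $p$. Under a regret budget $R$, the minimax cumulative squared error of the two effects over $T$ rounds is of order $T\Psi_d(n)/(pR)$. Here $\Psi_2=1$, $\Psi_3=\log^2(en)$, and $\Psi_d=n^{(d-3)/(d-1)}$ for $d\ge4$. This holds with absolute constants, up to an additive term logarithmic in $T$, once $R$ exceeds four times the minimax regret and a start-up cost logarithmic in $T$. Tag delay affects only the additive term. The upper bound is attained by HubCal, which can be placed in front of any click-based recommender. For fixed $d\ge4$, the lower bound also holds for random click matrices. For fixed $d\ge4$, fully shared factors, cyclic arrivals and $d$ well-conditioned items, we also determine when clicks can replace sparse tags.

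## 1. Introduction

Explainable recommendation systems (ERSs) give reasons for their recommendations, and a long-standing question is whether good reasons cost accuracy [2]. In a tag-based ERS a reason has two parts: how well a tag describes the item, and how much the user cares about the tag [3].

Liang, Zheng, Wang and Zhu [1] formulated an online setting for such systems and proposed O³ERS. In their model, a click depends on an inner product of latent vectors. A tag report is a user term plus an item term, and reports are sparse and delayed. They evaluate explanations from the item's side (effectiveness), from the user's side (persuasiveness), and jointly (satisfaction). Their analysis concerns only recommendation regret, and leaves open which of the three goals can be guaranteed.

The difficulty is that personalization confounds the two terms. Suppose a film is shown only to people who love romances, and they tag it "romantic". Either the film is romantic, or these viewers would apply that tag to anything. To find out, the system must make recommendations that it knows to be worse. This raises two problems.

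**Problem 1:** How much regret must an ERS accept in order to tell users' preferences from items' features?

Showing a common item to everybody works, but it is expensive. An alternative is to compare similar users on items that suit both, and to chain these comparisons. Each link is then cheap, but errors accumulate along the chain.

**Problem 2:** When can clicks make up for sparse tags?

O³ERS shares latent factors between the two tasks so that clicks can improve explanations. However, clicks come from the same personalized recommendations as tags, so they can be confounded too.

We study both problems under squared loss, with Gaussian noise, arrivals fixed in advance, and the whole catalogue available in every round. Our contributions are as follows.

1. We show that the joint tag score costs no regret to learn. Under every policy its cumulative error can be kept logarithmic in $T$ (Lemma 1).
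2. We propose HubCal, which spends a regret budget on a hierarchy of cheap comparisons. It needs no prior knowledge of the click matrix or the arrivals (Theorem 1).
3. We prove a matching lower bound (Theorem 2). For budgets above four times the minimax regret and a start-up cost, this determines the trade-off up to absolute constants and an additive logarithmic term (Corollary 1). The price changes from constant to polynomial in $n$ as the dimension passes three.
4. We analyse fully shared factors, for fixed $d\ge4$, cyclic arrivals and $d$ well-conditioned items. Sharing lowers the order of the price only when the tag rate falls below $n^{-2/(d-1)}$ (Theorem 3).

Section 2 reviews earlier work. Section 3 presents the model, the algorithm and its guarantee. Section 4 establishes optimality, and Section 5 concludes. The appendices contain the proofs. The paper is theoretical and reports no experiments.

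## 2. Related Work

We review two groups of studies: explainable and online recommendation, and the cost of estimation in experiments.

### 2.1. Explainable and Online Recommendation

Vig et al. [3] introduced the distinction between tag relevance and tag preference. The additive tag score also underlies pairwise interaction tensor factorization [4]. McInerney et al. [5] learn recommendations and explanations with $\epsilon$-greedy exploration. Factorization bandits [6] and online matrix completion [7] study regret when both user and item vectors are unknown, and O³ERS [1] adds tag feedback to the former.

These studies do not quantify the regret needed to identify the two parts of an explanation. Their regret guarantees are complementary to ours, since HubCal uses a recommender as a black box.

### 2.2. The Cost of Estimation

#### 2.2.1. Regret versus Estimation

Erraqabi et al. [8] and Simchi-Levi and Wang [9] studied the conflict between reward and estimation in multi-armed bandits. The inverse relation between regret and squared error appears in [9]. Extensions cover network interference [10] and combinatorial actions [11]. A recent geometric treatment [12] measures the regret price of information and includes linear bandits on the unit ball.

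The factor $1/R$ in our bounds is therefore expected. Our contribution is the factor $\Psi_d(n)$, which describes what collaboration saves across a population of users and items.

#### 2.2.2. Estimation on Graphs

The tag model is a two-way fixed-effects regression. Jochmans and Weidner [13] relate its accuracy to the connectivity of an exogenous graph. Barooah and Hespanha [14] use effective resistance to derive dimension-dependent error laws on given graphs. Ghosh et al. [15] minimize total resistance on a known graph. The critical role of two-dimensional geometry is also familiar from optimal matching [16].

In our problem the graph is built online, each edge costs an unknown amount of regret, and a user may never return. To our knowledge, the minimax price under a rank constraint has not been determined before. We borrow the variance–resistance correspondence [14, 17], a packing argument from convex approximation [18, 19], and the van Trees inequality [20].

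## 3. Methodology

We first define the problem, then describe HubCal, and finally state its guarantee.

### 3.1. Notations and Problem Settings

There are users $1,\dots,U$ and items $0,1,\dots,N$. Let $n=\min\{U,N\}\ge1$, $d\ge2$ and $T\ge U+N+1$. An *instance* consists of an arrival sequence $u_1,\dots,u_T$ and the means

$$M_{ua}=\langle x_u,y_a\rangle,\qquad Z_{ua}=\alpha_u+\beta_a. \tag{1}$$

The vectors $x_u,y_a$ lie in the unit ball of $\mathbb R^d$, and $|\alpha_u|,|\beta_a|\le2$. Since a constant can be moved between $\alpha$ and $\beta$, we measure features relative to item $0$ and set $\beta_0=0$. The instance is fixed in advance and unknown to the policy.

In round $t$ the policy sees $u_t$ and shows any item $a_t$, with repetitions allowed. It also outputs estimates $\hat Z_t,\hat\alpha_t,\hat\beta_t$. It then observes the click feedback $M_{u_ta_t}+\eta_t$. With probability $p\in(0,1]$ the round is *tagged*, and the report $z_t=Z_{u_ta_t}+\eta'_t$ becomes available in round $t+\tau+1$. The noises are standard Gaussian. All noises and tagging decisions are independent. The parameters $U,N,d,p,\tau,T$ are known.

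Let $\Delta(u,a)=\max_{a'}M_{ua'}-M_{ua}$. The regret is $\mathbb E\sum_t\Delta(u_t,a_t)$. The squared-error counterparts of satisfaction, persuasiveness and effectiveness are

$$L^{\rm joint}=\mathbb E\sum_t(\hat Z_t-Z_{u_ta_t})^2,\quad L^{\rm user}=\mathbb E\sum_t(\hat\alpha_t-\alpha_{u_t})^2,\quad L^{\rm item}=\mathbb E\sum_t(\hat\beta_t-\beta_{a_t})^2 .$$

Let $R^*$ be the minimax regret. The *frontier* $F(R)$ is the infimum of the worst-case value of $L^{\rm user}+L^{\rm item}$ over policies whose regret is at most $R$ on every instance.

The model of [1] has the form (1), with $x_u,y_a$ the concatenated shared and personal vectors. Conversely, (1) arises in that model from the shared vectors $(\alpha_u,0),(0,\beta_a)$ and the personal vectors $x_u,y_a$. We treat a single tag. Our recommendations never depend on tag reports, so the upper bounds hold for each tag of a vocabulary simultaneously. In the lower bounds, any other tags can have zero scores.

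Throughout, $c,C>0$ are absolute constants whose values may change from line to line.

**Table 1.** Main quantities.

| Notation | Description |
|---|---|
| $\Psi=\Psi_d(n)$ | $1$ if $d=2$; $\log^2(en)$ if $d=3$; $n^{(d-3)/(d-1)}$ if $d\ge4$ |
| $D$ | $\max\{2,d-1\}$ |
| $W$ | Additive loss $(U+N)(1/p+\tau)\log T$ |
| $R_{\rm tag}$ | Start-up regret for tags, $(U+N)p^{-1}\log T$ |
| $R_{\rm click}$ | Start-up regret for clicks, $UNn^{4/D}\log T$ |

### 3.2. HubCal

HubCal takes a budget $B>0$ and a *base recommender* that uses only clicks. It assigns each user a chain of increasingly suitable items, called hubs. Coarse hubs are expensive to show, but there are few of them. Fine hubs are numerous but cheap. Each hub is calibrated against coarser ones by the users who share it.

Let $\epsilon_j=4^{-j}$, and let $J\ge1$ be the least integer with $\epsilon_J<n^{-2/D}$. With the absolute constant $C_0$ of Lemma 2 below, put

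$$K_j=\min\{2n,(C_0/\epsilon_j)^{(d-1)/2}\}\ \ (j\le J),\qquad K_{J+1}=2n,\qquad S=\sum_{j=1}^{J+1}\sqrt{\epsilon_jK_j}.$$

Let $m=\lceil1536\,\epsilon_J^{-2}\log T\rceil$ and $b=\lceil16p^{-1}\log T\rceil$. Define

$$k_j=b+\Big\lfloor\frac{B}{32S\sqrt{\epsilon_jK_j}}\Big\rfloor,\qquad b_1=\dots=b_J=b,\qquad b_{J+1}=b+\Big\lfloor\frac{B}{4U\epsilon_J}\Big\rfloor. \tag{2}$$

#### 3.2.1. Phase 1: Online Learning

The first visits of user $u$ form a *survey*. They alternate between item $0$ and a list containing every item $m$ times. The mean clicks on this list give estimated gaps $\hat\Delta(u,\cdot)$.

For each $j\le J$ there is a shared set of hubs $H_j$, initially empty. If some $h\in H_j$ has $\hat\Delta(u,h)\le\epsilon_j$, set $h_j(u)=h$. Otherwise let $h_j(u)$ be the empirically best item of $u$, and add it to $H_j$. Set $h_0(u)=0$ and $A_u=\{a:\hat\Delta(u,a)\le\epsilon_J\}$.

#### 3.2.2. Phase 2: Online Recommendation

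The user next passes through levels $j=1,\dots,J+1$. At level $j$ its *parent* is $h_{j-1}(u)$. For $j\le J$ its only *target* is $h_j(u)$. At level $J+1$ its targets are the items of $A_u$ if $U>N$, and there are none otherwise.

An item is *certified at level $j$* once it has been shown $k_j$ times as a level-$j$ target, counting all users. The user is first shown the parent $b_j$ times. It then alternates between uncertified targets and the parent until all its targets are certified. After level $J+1$, its visits go to the base recommender.

#### 3.2.3. Phase 3: Online Explanation

This phase runs in every round. The estimate $\hat Z_t$ is the ridge estimate of Appendix A.

Let $G_t$ be the multigraph on users and items with an edge $(u_s,a_s)$ for each tagged round $s<t$. Let $\operatorname{res}_t(v)$ be the effective resistance between $v$ and item $0$ in $G_t$. By Thomson's principle [17], it is the least energy $\sum_ef_e^2$ of a unit flow $f$ from $v$ to $0$. It is infinite if there is no such flow.

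Choose $v\in\{u_t,a_t\}$ with the smaller $\operatorname{res}_{t-\tau}(v)$. Take the minimizing flow $f$, with edges oriented from users to items. Then $\sum_ef_ez_e$ estimates $\alpha_v$ if $v$ is a user, and $-\beta_v$ if $v$ is an item. Clip this estimate to $[-2,2]$, or use $0$ if there is no flow. Estimate the other effect by subtracting the first from $\hat Z_t$.

#### 3.2.4. Overall Process

In Algorithm 1, each "show" uses one visit of $u$. Loop conditions are tested when $u$ next arrives. Apart from the base recommender, the computation takes polynomial time.

```
Algorithm 1: HubCal, routine of user u
1  for each item a, repeat m times: show 0; show a
2  choose h_1(u), ..., h_J(u) and A_u
3  for j = 1, ..., J+1:
4      show the parent h_{j-1}(u), b_j times
5      while u has a level-j target a not certified at level j:
6          show a as a target; show the parent
7  pass all later visits of u to the base recommender
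   In every round, output the estimates of Section 3.2.3.
```

### 3.3. Regret and Explanation Analysis

The first lemma applies to every policy.

**Lemma 1 (The Joint Score Is Free).** *However the items are chosen, the ridge estimate of Appendix A satisfies $L^{\rm joint}\le CW$.*

The next two lemmas bound the number of hubs and the accuracy of their calibration.

**Lemma 2 (Number of Hubs).** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1$. Suppose pairs $(v_i,h_i)$ of users and items, $i=1,\dots,K$, satisfy $\Delta(v_i,h_i)\le\epsilon/8$, and $\Delta(v_i,h_k)\ge7\epsilon/8$ for $k<i$. Then $K\le(C_0/\epsilon)^{(d-1)/2}$. Moreover, $S^2\le C\Psi$.*

**Lemma 3 (Resistance of Certified Items).** *Condition on all clicks and recommendations of HubCal. With probability at least $1-3/T$, for all $t$, every item $a$ certified before round $t$ satisfies*

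$$\operatorname{res}_t(a)\le\rho:=\frac{320S^2}{pB}.$$

**Theorem 1 (Guarantee of HubCal).** *Suppose the base recommender has regret at most $R_0$ on every instance. Then on every instance HubCal has regret at most $R_0+B+C(R_{\rm tag}+R_{\rm click})$, and*

$$L^{\rm user}+L^{\rm item}\le C\Big(\frac{T\Psi+UR_0}{pB}+W\Big).$$

*If $M$ is given to the policy, the survey can be skipped, $R_{\rm click}$ can be dropped, and one can take $R_0=0$.*

The proofs are in Appendices A–D.

### 3.4. Discussions

Sparsity and delay play different roles in Theorem 1. Sparsity multiplies the leading term, whereas delay enters only through $W$. The theorem also needs no incoherence, minimum gap or regularity of arrivals.

The choice of exploratory items matters. For $d=2$ the price $\Psi$ is constant, but uniform exploration, as in $\epsilon$-greedy, pays a factor $n$.

**Proposition 1 (Uniform Exploration).** *Let $d=2$, $U=N=n\ge2$ and $R\ge n/p$. Suppose a policy knows $M$, has regret at most $R$ on every instance, and always shows either an optimal item or a uniformly random one. Then $L^{\rm user}\ge cTn/(pR)$ on some instance.*

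## 4. Optimality

This section answers two questions.

- **Q1:** Can any policy improve on HubCal, in the worst case or on random click matrices?
- **Q2:** Does the answer change when clicks and tags share all their latent factors?

### 4.1. The Frontier (for Q1)

**Theorem 2 (Lower Bound).** *Let $R\ge n/p$.*

*(a) There are a click matrix and an arrival sequence with the following property, even when both are given to the policy. If the policy has regret at most $R$ for all $\alpha,\beta$, then*

$$\sup_{\alpha,\beta}L^{\rm user}\ge c\,\frac{T\Psi}{pR},\qquad \sup_{\alpha,\beta}L^{\rm item}\ge c\,\frac{T\Psi}{pR}-CW.$$

*(b) Fix $d\ge4$. Let $U=N=n$ and $y_0=0$, and let users arrive cyclically. Draw the other latent vectors independently and uniformly from the unit sphere. With probability $1-O_d(1/n)$, the resulting click matrix has the property in (a), with $c$ replaced by a constant $c_d>0$.*

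Theorem 2 and Proposition 1 are proved in Appendix E. Combining the two theorems answers Problem 1.

**Corollary 1 (The Price of Explanation).** *If $R\ge\max\{4R^*,\,C(R_{\rm tag}+R_{\rm click})\}$, then*

$$c\,\frac{T\Psi_d(n)}{pR}\ \le\ F(R)\ \le\ C\Big(\frac{T\Psi_d(n)}{pR}+W\Big). \tag{3}$$

*For policies that are given $M$, (3) holds for all $R\ge CR_{\rm tag}$.*

*Proof.* Any policy can be run on simulated reports with $\alpha=\beta=0$. Hence there is a click-only recommender with $R_0\le R/3$. Apply Theorem 1 with $B=R/3$, noting that $UR_0/(pB)\le U/p\le W$. Theorem 2 gives the lower bound. ∎

For fixed $U$ and $N$, standard multi-armed bandit bounds [21] show that $R^*$ is of order $\sqrt T$. So fix all parameters except $T$, and let $T$ be large. Then $F(R)$ is within absolute constant factors of $T\Psi/(pR)$ for all budgets from $4R^*$ up to $o(T/\log T)$. In particular, regret of order $\sqrt T$ forces a root-mean-square error of order at least $T^{-1/4}$ in the separate effects. The joint score attains $T^{-1/2}$ up to a logarithm.

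### 4.2. Fully Shared Factors (for Q2)

Let $d\ge4$, $U=n$ and $N=n+d$, and let users arrive cyclically. Call an instance *shared* if

$$Z_{ua}=\langle s,x_u\rangle+\langle s',y_a\rangle\quad\text{for some } |s|,|s'|\le1,$$

and the matrix with columns $y_{n+1},\dots,y_{n+d}$ has smallest singular value at least $1/2$. This is the model of [1] without personal factors. The last condition ensures that every user coordinate affects clicks. Let $F_{\rm sh}$ be the frontier over shared instances.

**Theorem 3 (When Clicks Replace Tags).** *Let $\Lambda=\min\{\Psi/p,\ n+1/p\}$. If $R\ge\max\{4R^*,\,C(R_{\rm tag}+R_{\rm click})\}$, then*

$$c\,\frac{T\Lambda}{R}\le F_{\rm sh}(R)\le Cd^2\Big(\frac{T\Lambda}{R}+W\Big).$$

The proof is in Appendix F. For fixed $d$, this answers Problem 2 in three regimes.

| Tag rate | Order of $\Lambda$ | Interpretation |
|---|---|---|
| $p\ge n^{-2/(d-1)}$ | $\Psi/p$ | Sharing does not lower the order of the price. |
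| $1/n\le p\le n^{-2/(d-1)}$ | $n$ | Clicks absorb further tag sparsity. |
| $p\le1/n$ | $1/p$ | Learning the tag's own vector dominates. |

## 5. Conclusion and Future Work

In the additive tag model, an online ERS can predict tag reports at no cost in regret, but it must pay to learn whether the user or the item caused them. For the budgets in Corollary 1 we have determined this price in every latent dimension, and HubCal attains it.

Three limitations suggest further work. First, we do not claim that $R_{\rm click}$ is optimal, and a collaborative survey might reduce it. Second, arbitrary candidate sets can disconnect the graph and make the two effects unidentifiable, so they require further assumptions. A ban on repeated recommendations would also change the problem. Third, the corresponding frontier for ranking metrics remains open.

## A. Proof of Lemma 1 (The Joint Score Is Free)

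Let $\theta=(\alpha_1,\dots,\alpha_U,\beta_1,\dots,\beta_N)$. Write $Z_{u_ta_t}=\langle w_t,\theta\rangle$, where $w_t$ is a 0–1 vector with $|w_t|^2\le2$.

Let $q=\min\{p,1/(2\tau+1)\}$, and *mark* each tagged round independently with probability $q/p$. *Keep* a marked round if none of the preceding $\tau$ rounds is marked. With sums over kept rounds $s<t-\tau$, set

$$V_t=I+\sum w_sw_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum z_sw_s,\qquad \hat Z_t=\langle w_t,\hat\theta_t\rangle.$$

Put $e_t=\hat Z_t-Z_{u_ta_t}$ and $\lambda_t=w_t^\top V_t^{-1}w_t\le2$. If $t$ is kept, then $\hat\theta_t$ uses all earlier kept rounds.

We use the standard least-squares potential [22]: the ridge objective at $\theta$ minus its minimum. It is nonnegative and starts at $|\theta|^2\le4(U+N)$. In a kept round the objective at $\theta$ grows by $\eta_t'^2$, and the minimum grows by $(\eta'_t-e_t)^2/(1+\lambda_t)$. The conditional mean increment of the potential is thus $(\lambda_t-e_t^2)/(1+\lambda_t)$. Hence

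$$\frac13\,\mathbb E\sum_{t\text{ kept}}e_t^2\le4(U+N)+\mathbb E\sum_{t\text{ kept}}\log(1+\lambda_t)\le(U+N)\big(4+\log(1+2T)\big).$$

The last step holds because the sum of logarithms is the log-determinant of the final Gram matrix.

Whether $t$ is kept depends only on the marks in $[t-\tau,t]$, which are independent of $e_t$. This event has probability at least $q(1-q)^\tau\ge q/2$. Therefore $L^{\rm joint}\le(2/q)\,\mathbb E\sum_{t\text{ kept}}e_t^2\le CW$. ∎

## B. Proof of Lemma 2 (Number of Hubs)

We adapt the packing argument of [18, 19] to approximate maximizers. Translating all item vectors leaves the gaps unchanged, so subtract $y_0$ from each. Let $\mathbb B$ be the unit ball and $\Omega=\operatorname{conv}\{y_a\}+\mathbb B$. Then $\mathbb B\subset\Omega\subset3\mathbb B$.

Since $\Delta(u,a)\le2|x_u|$, each $i\ge2$ has $|x_{v_i}|\ge7\epsilon/16$. Fix an integer $g\ge0$, and consider the indices $i\ge2$ with $2^{-g-1}<|x_{v_i}|\le2^{-g}$. If there are any, then $\gamma=2^g\epsilon<4$, and so $r=\sqrt\gamma/4<1/2$. Put $\bar x_i=x_{v_i}/|x_{v_i}|$ and $\zeta_i=\bar x_i+y_{h_i}\in\Omega$. For two such indices $k<i$,

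$$\langle\bar x_i,y_{h_i}-y_{h_k}\rangle\ge\frac{7\gamma}8-\frac\gamma4,\qquad \langle\bar x_k,y_{h_k}-y_{h_i}\rangle\ge-\frac\gamma4.$$

Thus $|\zeta_i-\zeta_k|^2\ge4\langle\bar x_i-\bar x_k,y_{h_i}-y_{h_k}\rangle\ge3\gamma/2$. The open balls of radius $r$ about the $\zeta_i$ are therefore disjoint, and they lie in $(1+r)\Omega$.

Let $\omega=\max_{z\in\Omega}\langle\bar x_i,z\rangle\ge1$. We have $\langle\bar x_i,\zeta_i\rangle\ge\omega-\gamma/4\ge\omega-2r$. Every $z$ in the $i$th ball hence has $\langle\bar x_i,z\rangle>(1-3r)\omega$. If $r<1/3$, the balls thus avoid $(1-3r)\Omega$. Comparing volumes bounds their number by

$$r^{-d}3^d\big((1+r)^d-(1-3r)_+^d\big)\le12d\,(18/\sqrt\gamma)^{d-1}.$$

Summing over $g$ gives $K\le1+42d(18/\sqrt\epsilon)^{d-1}$. Since $d\le2^{d-1}$, the first claim follows.

For the second claim, note that $n^{-2/D}/4\le\epsilon_J<n^{-2/D}$. Hence $\epsilon_{J+1}K_{J+1}\le n^{1-2/D}\le\Psi$. For $j\le J$ there are three cases.

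- If $d=2$, then $\epsilon_jK_j\le\sqrt{C_0\epsilon_j}$, so $S\le C$.
- If $d=3$, then $\epsilon_jK_j\le C_0$, so $S\le CJ\le C\log(en)$.
- If $d\ge4$, bound the minimum defining $K_j$ by a weighted geometric mean. This gives $K_j\le(2n)^{1-3/D}(C_0/\epsilon_j)^{3/2}$. The resulting series is geometric, so $S^2\le Cn^{1-3/D}\epsilon_J^{-1/2}+C\Psi\le C\Psi$. ∎

## C. Proof of Lemma 3 (Resistance of Certified Items)

The recommendations do not depend on tags. After conditioning, rounds are therefore still tagged independently with probability $p$. Consider the following events.

1. For each user, level and $i\ge b$, the user's first $i$ parent displays at that level, if they occur, carry at least $pi/2$ tags.
2. For each item certified at a level $j$, its $k_j$ target displays carry at least $pk_j/2$ tags.
3. If one user received $i\ge1$ of those $k_j$ displays, they carry at most $2p\max\{b,i\}$ tags.

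Each family has at most $T$ members. By the Chernoff bounds, each member fails with probability at most $e^{-pb/8}\le T^{-2}$. Assume that all of them hold.

We prove the following by induction on $j$. An item certified at level $j$ has, at the time of certification, a unit flow to $0$ that uses only edges of levels $1,\dots,j$ and has energy at most $\rho_j=\sum_{l=1}^j10/(pk_l)$. Item $0$ counts as certified at level $0$, with the zero flow.

Let $a$ be certified at level $j$. Suppose user $u$ received $i_u\ge1$ of its target displays, of which $\kappa_u$ were tagged. Put $\kappa=\sum_u\kappa_u\ge pk_j/2$. By then $u$ has had at least $b+i_u-1\ge\max\{b,i_u\}$ parent displays at level $j$. By events 1 and 3, at least $\kappa_u/4$ of them are tagged.

Send $1/\kappa$ from $a$ along each tagged target edge. Let each $u$ forward the amount $\kappa_u/\kappa$ evenly along its tagged parent edges. The energy on level-$j$ edges is at most

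$$\frac1\kappa+\sum_u\frac{4\kappa_u}{\kappa^2}=\frac5\kappa\le\frac{10}{pk_j}.$$

Each parent was certified at level $j-1$ before its user entered level $j$. Continue along the parents' flows. This continuation is a convex combination of flows of energy at most $\rho_{j-1}$, so its energy is at most $\rho_{j-1}$. It uses no level-$j$ edge, so the energies add. This completes the induction.

Finally, (2) gives $1/k_j\le32S\sqrt{\epsilon_jK_j}/B$, and hence $\rho_{J+1}\le\rho$. ∎

## D. Proof of Theorem 1 (Guarantee of HubCal)

**Regret.** With probability at least $1-2U(N+1)e^{-m\epsilon_J^2/512}\ge1-1/T$, all survey means are within $\epsilon_J/16$ of the truth. Failure contributes at most $2$ to the regret. On success, $|\hat\Delta-\Delta|\le\epsilon_J/8$.

On success, the users who add hubs to $H_j$, together with those hubs, satisfy the hypotheses of Lemma 2 with $\epsilon=\epsilon_j$. Also $|H_j|\le\min\{U,N+1\}\le2n$. Targets at level $J+1$ exist only if $N=n$. Hence every level $j$ has at most $K_j$ distinct targets, and at most $2K_jk_j+Ub_j$ displays. Each such display has gap at most $2\epsilon_{j-1}=8\epsilon_j$. By (2), the levels together cost at most

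$$\sum_{j=1}^{J+1}8\epsilon_j(2K_jk_j+Ub_j)\le\frac B2+\frac B2+8b(4n+U)\sum_{j\ge1}\epsilon_j\le B+CR_{\rm tag}.$$

The surveys cost at most $4mU(N+1)\le CR_{\rm click}$.

The rounds passed to the base recommender are determined by the arrivals and the survey clicks. Conditional on those clicks, they form a fixed arrival sequence of length at most $T$. Since gaps are nonnegative, their expected regret is at most $R_0$.

**Explanation loss.** Let $\phi_t(v)=\min\{1,\operatorname{res}_t(v)\}$. The graph is independent of the tag noise. Given the graph, $\sum_ef_ez_e$ is unbiased by flow conservation, and its variance is the energy of $f$. The clipped estimate thus has mean squared error at most $16\phi_{t-\tau}(v)$. Consequently

$$L^{\rm user}+L^{\rm item}\le2L^{\rm joint}+48\,\mathbb E\sum_t\min\{\phi_{t-\tau}(u_t),\phi_{t-\tau}(a_t)\}.$$

For each vertex, $\phi_t(v)$ is nonincreasing and lies in $[0,1]$. Hence $\sum_t(\phi_{t-\tau}(v)-\phi_t(v))\le\tau$. Removing the delay from the sum therefore costs at most $(U+N)\tau$. By Lemma 1, it remains to bound $\mathbb E\sum_t\min\{\phi_t(u_t),\phi_t(a_t)\}$.

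Condition as in Lemma 3. Call a display *anchored* if it is a parent display or shows item $0$. Suppose $u$ has had $i$ anchored displays before round $t$, of which $\kappa\sim{\rm Bin}(i,p)$ are tagged. If $\kappa\ge1$, spread a unit flow evenly over these edges and continue to $0$. On the event of Lemma 3, this gives $\operatorname{res}_t(u)\le2/\kappa+2\rho$. Now $\min\{1,2/\kappa\}\le3/(\kappa+1)$ and $\mathbb E[1/(\kappa+1)]\le1/(p(i+1))$. So, conditionally,

$$\mathbb E\,\phi_t(u)\le\min\Big\{1,\frac3{p(i+1)}\Big\}+2\rho+\frac3T. \tag{4}$$

Over all rounds, the last two terms total $2\rho T+3\le CT\Psi/(pB)+3$. We bound the remaining contribution in three cases.

*Rounds before line 7.* At a user's $l$th visit, at least half of its earlier displays are anchored. The first term of (4) is then at most $6/(pl)$. These terms total at most $CU p^{-1}\log T$.

*Base rounds with $U\le N$.* Here $i\ge b_{J+1}\ge B/(4U\epsilon_J)$. The first term is at most $12n\epsilon_J/(pB)\le12\Psi/(pB)$.

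*Base rounds with $U>N$.* If $a_t\in A_{u_t}$, then $a_t$ is certified, and $\mathbb E\phi_t(a_t)\le\rho+3/T$. Otherwise, when the surveys succeed, $\Delta(u_t,a_t)\ge7\epsilon_J/8$. The expected number of such rounds is at most $8R_0/(7\epsilon_J)$. Each has first term at most $12U\epsilon_J/(pB)$. Including survey failure, they contribute at most $14UR_0/(pB)+1$.

Adding these bounds proves the theorem. If $M$ is given, take $\hat\Delta=\Delta$ and let the base recommender show optimal items. ∎

## E. Proofs of Theorem 2 (Lower Bound) and Proposition 1

It suffices to bound $L^{\rm user}$. Indeed, replace $\hat\alpha_t$ by $\hat Z_t-\hat\beta_t$, with $\hat Z_t$ from Lemma 1. This preserves the regret and gives $L^{\rm user}\le2L^{\rm item}+CW$.

**An information inequality.** Let $M$ and $Z$ depend smoothly on a parameter $\theta$. Give its coordinates independent priors with density $\delta^{-1}\cos^2(\pi\theta_i/(2\delta))$ on $[-\delta,\delta]$. For every direction $g\ne0$, the van Trees inequality [20] gives

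$$\mathbb E(\hat\alpha_t-\alpha_{u_t})^2\ge\frac{(\mathbb E\,\partial_g\alpha_{u_t})^2}{I_t(g)},\qquad I_t(g)=\frac{\pi^2|g|^2}{\delta^2}+\mathbb E\sum_{s<t}\big[(\partial_gM_{u_sa_s})^2+p(\partial_gZ_{u_sa_s})^2\big]. \tag{5}$$

To verify this under adaptive sampling, take as data the policy's randomness and all feedback generated before round $t$. Let $Y$ be the derivative in direction $g$ of the joint log-density of $\theta$ and the data. It is the prior score plus a sum of Gaussian martingale differences, so $\mathbb EY^2=I_t(g)$. Integration by parts gives $\mathbb E[(\hat\alpha_t-\alpha_{u_t})Y]=\mathbb E\,\partial_g\alpha_{u_t}$. The Cauchy–Schwarz inequality yields (5).

**Separated groups.** Let $\nu$ users arrive cyclically. Suppose there are $P$ disjoint sets of users and items, each containing an arriving user and none containing item $0$. Suppose $\Delta(u,a)\ge\epsilon$ whenever $u$ is an arriving user and some set contains exactly one of $u$ and $a$.

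Set $\alpha=-\theta_i$ and $\beta=\theta_i$ on the $i$th set, and zero elsewhere. Take $\delta=1$, and let $e_i$ be the coordinate directions. A display contributes to (5) in at most two of these directions, and only if its gap is at least $\epsilon$. Thus $\sum_iI_T(e_i)\le\pi^2P+2pR/\epsilon$. Each user arrives at least $T/(2\nu)$ times, so

$$\sup L^{\rm user}\ge\frac T{2\nu}\sum_i\frac1{I_T(e_i)}\ge\frac T{2\nu}\cdot\frac{P^2}{\pi^2P+2pR/\epsilon}. \tag{6}$$

In the constructions for part (a), unspecified vectors are zero and unspecified users never arrive. For $w\in\mathbb R^{d-1}$ with $|w|\le1/2$, write $\xi(w)=(w,\sqrt{1-|w|^2})$. If $x_i=y_i=\xi(w_i)$, then $\Delta(i,k)\ge|w_i-w_k|^2/2$, and zero items have gap $1$.

**The case $d=2$.** Use one user and one matching item. Apply (6) with $\nu=P=\epsilon=1$, and use $pR\ge1$. The same instance covers $d=3$ with $n<25$.

**The case $d\ge4$.** Let $\ell=\frac12n^{-1/(d-1)}$. By volume, the ball of radius $1/2$ in $\mathbb R^{d-1}$ contains $n$ points $w_i$ at mutual distances at least $\ell$. Set $x_i=y_i=\xi(w_i)$, and group user $i$ with item $i$. Apply (6) with $\nu=P=n$ and $\epsilon=\ell^2/2$. Since $pR\ge n$ and $n\ell^2=\Psi/4$, the bound follows.

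**The case $d=3$, $n\ge25$.** Let $H=\lfloor\log_{25}n\rfloor$ and $\nu=25^H$. Take a square of side $1/2$ centred at the origin. Divide it into $5\times5$ children, recursively to depth $H$. Let $w_1,\dots,w_\nu$ be the centres of the leaves in depth-first order, *visiting the central child first*. Set $x_i=y_i=\xi(w_i)$, and identify $i$ with $w_i$. Users arrive in this order, each for $\lfloor T/\nu\rfloor$ consecutive rounds. The last user also takes the remaining rounds.

For a non-leaf square $Q$, let $c(Q)$ be its central child, and let $Q^\circ$ be the union of its central $3\times3$ children. Take $\delta=1/H$ and set

$$\beta_i=-\alpha_i=\sum_Q\theta_Q\mathbf 1\{i\in Q^\circ\}.$$

Other items have $\beta=0$. For user $i$, use the direction $g_i=\sum_{Q:\,i\in c(Q)}e_Q$. Let $\mu_i$ be the number of terms in this sum. Then $|\partial_{g_i}\alpha_i|=|g_i|^2=\mu_i\le H$, and the average of $\mu_i$ over $i$ is $H/25$.

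Fix a display $(k,a)$. Put $r=|w_k-w_a|$ if $1\le a\le\nu$, and $r=1$ otherwise. In both cases $r^2\le2\Delta(k,a)$.

Let $i\ge k$ and $i\in c(Q)$. By the arrival order, either $k\in c(Q)$ or $k\notin Q$. So if $Q^\circ$ contains exactly one of $k$ and $a$, then $Q$ has side at most $5r$. Therefore

$$|\partial_{g_i}Z_{ka}|\le X_i(k)+X_i(a).$$

Here $X_i(z)$ counts the squares of side at most $5r$ that contain both $i$ and $z$. It is zero for items outside the grid.

The squares containing $z$ are nested. Among those of side at most $5r$, the $l$th largest contains at most a fraction $4\cdot25^{2-l}r^2$ of the leaves. Hence

$$\frac1\nu\sum_iX_i(z)^2\le\sum_{l\ge1}(2l-1)\,4\cdot25^{2-l}r^2\le Cr^2.$$

Let $I_i$ be $I_t(g_i)$ at the last round of user $i$. It involves only displays to users $k\le i$. Summing over displays gives $\nu^{-1}\sum_iI_i\le\pi^2H^3+CpR$. By (5) and Cauchy–Schwarz,

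$$\sup L^{\rm user}\ge\frac T{2\nu}\sum_{i:\,\mu_i>0}\frac{\mu_i^2}{I_i}\ge\frac T2\cdot\frac{(H/25)^2}{\pi^2H^3+CpR}.$$

Since $pR\ge n\ge H^3$, this completes part (a).

**Part (b).** Let $n$ be large, put $\ell=n^{-1/(d-1)}$, and use geodesic distance. Choose at least $c_dn$ disjoint caps of radius $10\ell$. In each cap, take a maximal $\ell/2$-separated set of points at distance $8\ell$ from the centre. This set has $O_d(1)$ points.

Call the cap *good* if the following hold.

- Exactly one user and one item lie within $\ell$ of its centre.
- Exactly one item lies within $\ell/4$ of each chosen point.
- The cap contains no other user or item.

This prescribes bounded counts in $O_d(1)$ disjoint regions, each of measure $\Theta_d(1/n)$. So it has probability at least $c_d$. Resampling one vector changes the number $P$ of good caps by at most $2$. The Efron–Stein inequality gives $\operatorname{Var}P\le4n$. Hence $P\ge c_dn$ with probability $1-O_d(1/n)$.

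Group the central user and item of each good cap. That user is within $2\ell$ of that item, and at least $6\ell$ from every other nonzero item. Any other user is at some distance $r\ge10\ell$ from the centre. It is then at least $r-\ell$ from the central item, and within $r-7\ell$ of a surrounding item. We have $\cos a-\cos a'\ge1-\cos(a'-a)$ for $0\le a\le a'\le\pi$. Also, item $0$ has gap at least $\cos2\ell$ for the central user. Thus (6) applies with $\nu=n$ and $\epsilon=c\ell^2$, which proves (b). ∎

**Proof of Proposition 1.** Place $x_i=y_i$, $1\le i\le n$, at equally spaced points of the unit circle. Let $y_0=0$, and let users arrive cyclically. A uniformly random item has expected gap $1$. So in expectation there are at most $R$ displays with $a_t\ne u_t$. Group user $i$ with item $i$. Then $\sum_iI_T(e_i)\le\pi^2n+2pR$, and the argument for (6) gives the claim. ∎

## F. Proof of Theorem 3 (When Clicks Replace Tags)

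**Upper bound.** Corollary 1 gives the bound with $\Psi/p$. We describe a second policy that gives $n+1/p$.

A *cycle* is $n$ consecutive rounds. A *sweep* is $d+1$ cycles, in which all users are shown the items $0,n+1,\dots,n+d$. Perform $k_0=\lfloor R/(6(d+1)n)\rfloor\ge1$ sweeps, or stop at the horizon. This costs at most $R/3$. Then run a base recommender with regret at most $R/3$.

Let $X$ be the $n\times d$ matrix of click means on the last $d$ items. By the singular value condition, $s=\sum_jw_jy_{n+j}$ for some $w$ with $|w|\le2$. Hence $\alpha=Xw+\langle s',y_0\rangle\mathbf 1$.

After $k$ sweeps, let $\hat X$ be the matrix of empirical click means. Let $\bar z_u$ be the sum of the reports of $u$ on item $0$, divided by $pk$. The $\bar z_u$ are independent of each other and of $\hat X$. They have means $\alpha_u$ and variances at most $5/(pk)$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the columns of $\hat X$. Then

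$$\mathbb E|\Pi\bar z-\alpha|^2\le\mathbb E|\Pi(\bar z-\alpha)|^2+\mathbb E|(\hat X-X)w|^2\le\frac{5(d+1)}{pk}+\frac{4n}k. \tag{7}$$

At the start of each cycle, compute $\Pi\bar z$ from the sweeps whose reports are all available. Use it for $\hat\alpha_t$ throughout the cycle, so that (7) bounds the cycle's loss. Before the first estimate is available, output zero; this lasts at most $(d+2)n+\tau$ rounds.

Each $k<k_0$ is used for at most $d+1$ cycles, and $k_0$ is used for at most $2T/n$ cycles. Thus $L^{\rm user}\le Cd^2\big((n+1/p)T/R+W\big)$. Setting $\hat\beta_t=\hat Z_t-\hat\alpha_t$ gives the same bound for $L^{\rm item}$.

**Lower bound.** We have $\Lambda\le\min\{n,\Psi/p\}+1/p$. It suffices to give one family of instances for each term. In both families, $y_0=0$ and $y_{n+j}=e_j/2$ for $1\le j\le d$.

*First family.* We move each user and its best item in opposite directions, so that neither clicks nor tags on that pair reveal the movement. Take $\ell$ and $\xi_i=\xi(w_i)$ from the case $d\ge4$ of Appendix E. Let $\gamma=\ell/8$ and $\delta=\gamma/2$.

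Let $\sigma_i$ be the normalized projection of $e_1$ onto $\xi_i^\perp$. Then $\langle e_1,\sigma_i\rangle\ge\sqrt3/2$. Let $\omega_i$ be a unit vector orthogonal to $\xi_i$ and $e_1$. Set $s=s'=e_1$ and

$$f_i=\theta_i\sigma_i+\sqrt{\gamma^2-\theta_i^2}\,\omega_i,\qquad x_i=\sqrt{1-\gamma^2}\,\xi_i-f_i,\qquad y_i=\sqrt{1-\gamma^2}\,\xi_i+f_i.$$

Both $x_i$ and $y_i$ are unit vectors. The means $M_{ii}=1-2\gamma^2$ and $Z_{ii}$ do not depend on $\theta$. Moreover, $|\partial_if_i|\le2$ and $\partial_i\alpha_i\le-\sqrt3/2$.

For $1\le k\le n$ with $k\ne i$, we have $|x_i-y_k|\ge\sqrt{1-\gamma^2}\,\ell-2\gamma\ge4\gamma$. Since $M_{ik}=1-|x_i-y_k|^2/2$,

$$\Delta(i,k)=\tfrac12|x_i-y_k|^2-2\gamma^2\ge\tfrac38|x_i-y_k|^2\ge c\ell^2.$$

Only the derivatives with $j\in\{i,k\}$ can be nonzero. They satisfy $|\partial_jM_{ik}|\le2|x_i-y_k|$ and $|\partial_jZ_{ik}|\le2$. The remaining items have gap at least $1/4$. For them only $\partial_i$ can be nonzero, and both derivatives are at most $2$ in absolute value.

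Every display thus contributes at most $C(1+p/\ell^2)\Delta$ to $\sum_iI_T(e_i)$. Using $pR\ge n$,

$$\sum_iI_T(e_i)\le C\big(n/\ell^2+R+pR/\ell^2\big)\le CR(1+p/\ell^2).$$

As in (6), we obtain

$$\sup L^{\rm user}\ge\frac{cTn}{R(1+p/\ell^2)}\ge\frac{cT}R\min\{n,\Psi/p\}.$$

*Second family.* Let $x_i=y_i=e_1$ for $1\le i\le n$. Let $s=-\theta e_1$ and $s'=\theta e_1$, with $\delta=1$. Then $M$ does not depend on $\theta$. Also $\alpha_u=-\theta$ and $Z_{ua}=-\theta\Delta(u,a)$, where $0\le\Delta\le1$. Inequality (5) gives

$$\sup L^{\rm user}\ge\frac{T}{\pi^2+pR}\ge\frac{cT}{pR}.\qquad∎$$
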